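# On the Dimension of the Ambiguity Left by Randomly Corrupted Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized subgradient method converges when each subgradient is replaced by an arbitrary vector with a small probability $p$, provided that the cost satisfies an acute angle condition with angle $\phi$. Once $p\ge 1/2$, no method can always identify the minimizer. We ask how much the adversary can then hide. For costs with a unique minimizer, it can hide a set of dimension at most $m=\lfloor p/(1-p)\rfloor$, whatever the angle and the number of variables. A branching version of the method returns $\tilde O(\epsilon^{-m})$ points, one of them within $\epsilon$ of the minimizer, after $\tilde O(\epsilon^{-m})$ queries. Both bounds are dimension-free. The exponent $m$ of the list size is optimal if and only if $\cos\phi\le 1/m$. For all $\cos\phi\le 1/2$, we determine the optimal exponent up to a universal factor.

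## I. INTRODUCTION

An optimization algorithm that receives its subgradients over an untrusted network may be given vectors chosen by an attacker. Turan, Uribe, Wai, and Alizadeh [1] model this by corrupting each subgradient with probability $p$. They prove that the normalized subgradient method (NSM) converges if $p<\cos\phi/(1+\cos\phi)$, where $\phi$ bounds the angle between a subgradient and the direction away from the minimizer.

For $p<1/2$, repeated queries and a majority vote recover the true subgradient. For $p\ge1/2$, the attacker can imitate a second cost function, so an algorithm has to return several candidates. Repetition still narrows the subgradient at each point to $k=\lfloor 1/(1-p)\rfloor$ possibilities. However, nothing indicates which possibilities at different points belong together. Following all of them to accuracy $\epsilon$ produces about $\epsilon^{-\ln k/\ln(1/\sin\phi)}$ candidates. For $p=0.6$ and $\cos\phi=0.1$, this exponent is about 138.

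This paper shows that the correct exponent in that example is 1. In general it is at most $\lfloor p/(1-p)\rfloor$, with equality when $\phi$ is close enough to $\pi/2$. The attacker thus gains one hidden dimension at each of the probabilities $1/2,\,2/3,\,3/4,\dots$. This staircase lasts until the number of hidden dimensions reaches $\lfloor1/\cos\phi\rfloor$. Beyond about $1/\cos^2\phi$ dimensions, the growth is only logarithmic in $1/(1-p)$.

**Related Work:** Three lines of work are closest to this paper.

1. *Normalized subgradient methods:* Linear convergence under angle conditions goes back to Shor [3] and Goffin [4]. The corruption model is from [1]. Its distributed extension [2] combines normalization with robust aggregation and requires a corruption rate below $1/2$.

2. *Optimization with a corrupted majority:* Charikar, Steinhardt, and Valiant [5] compute lists of candidates when the sample functions themselves are available. Diakonikolas, Karmalkar, Park, and Tzamos [6] point out that following every candidate gradient creates exponentially many paths. They avoid this for additive noise whose law is the same at every query point. Liu et al. [7] prune their list using loss evaluations by honest clients. The model of [1] offers none of these aids.

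3. *Geometry of sets that avoid cones:* Sorting points by the approximate position of an empty cone is a classical way to prove rectifiability [8, Ch. 15], and one-sided cones are studied in [9]. Our fixed-dimensional argument is of this kind. The dimension-free argument uses a chaining estimate for doubling sets, as in Indyk and Naor [10]. One covering step is a greedy form of the Maurey–Carl entropy bound [12].

We know of no earlier determination of the list size in the model of [1] for $p\ge1/2$.

**Paper Organization:** Section II defines the problem. Section III presents the algorithm and bounds its list size. Section IV proves lower bounds and characterizes the optimal exponent.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\mathcal X}$ for projection onto $\mathcal X$. The normalization of the zero vector is zero. The notation $\tilde O$ hides powers of $\log(1/\epsilon)$ and constants, both of which may depend on $p$ and $\phi$.

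## II. PROBLEM SETUP

Let $\mathcal X\subset\mathbb R^d$ be a compact convex set of diameter at most $R$. Let $f:\mathbb R^d\to\mathbb R$ be convex or differentiable, and let $g(x)$ be a fixed choice of its (sub)gradient at $x$. A query at $x_t\in\mathcal X$ returns

$$h_t=\begin{cases}g(x_t)&\text{with probability }1-p,\\ b_t&\text{with probability }p.\end{cases}\tag{1}$$

Whether a query is corrupted is independent of the past. The vector $b_t$ is chosen by an adversary who knows $f$ and the history. Throughout, $p\in[1/2,1)$, $\phi\in[0,\pi/2)$, and

$$c=\cos\phi,\qquad k=\Big\lfloor\frac1{1-p}\Big\rfloor,\qquad m=k-1=\Big\lfloor\frac p{1-p}\Big\rfloor .$$

In particular, $1/(k+1)<1-p\le 1/k$.

**A toy example:** Take $p=1/2$ and $f_a(x)=|x_1-a|+|x_2|$, with subgradients chosen in $\{-1,1\}^2$. Suppose that each corruption flips the first coordinate of the subgradient. That coordinate is then a fair coin, so the feedback reveals nothing about $a$. An entire segment of minimizers is hidden. Our results show that, under the acute angle condition, no attack hides a set of dimension greater than one until $p$ reaches $2/3$.

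**Definition 1.** The class $\mathcal F_\phi$ consists of the costs with a unique minimizer $x^\star$ on $\mathcal X$ that satisfy the following **acute angle** condition. Every (sub)gradient $g$ at every $x\in\mathcal X\setminus\{x^\star\}$ is nonzero and obeys

$$\langle g,x-x^\star\rangle\ge c\,\|g\|\,\|x-x^\star\|.\tag{2}$$

This is the condition of [1] in the case of a unique minimizer. Nonvanishing is automatic for the convex and weakly pseudo-convex costs considered there.

**Definition 2.** The **list size** $N_d(\epsilon)$ is the least $N$ with the following property. For every $\mathcal X\subset\mathbb R^d$ as above, there is an algorithm that, for every $f\in\mathcal F_\phi$ and every adversary, stops almost surely and outputs at most $N$ points, one of which is within $\epsilon$ of $x^\star$ with probability at least $2/3$. The algorithm knows $\mathcal X$, $p$, and $\phi$. The **ambiguity dimension** is

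$$D(p,\phi)=\limsup_{\epsilon\to0}\frac{\ln \sup_d N_d(\epsilon)}{\ln(R/\epsilon)}.$$

## III. ROBUSTNESS ANALYSIS

Algorithm 1 runs the NSM along every plausible direction for a bounded number of steps. It then tests the resulting points against the feedback collected on all branches, and repeats at half the scale.

Feedback is collected by *polls*. Let $\nu=1-p-1/(k+1)>0$ and $\delta\in(0,1/2)$. The $t$-th poll of the run queries its point $y$ exactly $n_t=\lceil\ln(2t^2/\delta)/(2\nu^2)\rceil$ times. Let $H(y)$ be the set of vectors received more than $n_t/(k+1)$ times, so that $|H(y)|\le k$. Normalizing these vectors and padding with zeros gives $u_1(y),\dots,u_k(y)$.

Fix $\eta\in(0,c/16]$, and set

$$\rho_j=2^{-j}R,\qquad r_j=\frac{\eta\rho_j}{2},\qquad T=\Big\lceil\Big(\frac{110}{c\eta}\Big)^2\Big\rceil,\qquad B=k^{T+1}.$$

> **Algorithm 1: Branching NSM**
>
> Start with $S_0=\{x_0\}$ for any $x_0\in\mathcal X$. For $j=1,\dots,J$:
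>
> 1. *Branch.* From each point of $S_{j-1}$, grow a tree of depth $T$, polling every node. The children of a node $y$ are $\Pi_{\mathcal X}(y-cr_j\,u_i(y))$ for $i=1,\dots,k$.
> 2. *Prune.* Keep a node $z$ if $\operatorname{dist}(z,S_{j-1})\le5\rho_j$ and, for every node $y$ of every tree of this stage,
> $$\max_i\langle u_i(y),y-z\rangle\ge c\|y-z\|-2r_j.\tag{3}$$
> 3. *Thin.* Let $S_j$ be a maximal set of kept nodes with pairwise distances greater than $\rho_j$.
>
> Output $S_J$.

Each tree has at most $B$ nodes. The analysis uses the following standard result [11, Sec. 8.1].

**Theorem 1 (Dudley).** *Let $V\subset\mathbb R^d$ be finite, let $\mathcal N(V,t)$ be its covering number at radius $t$, and let $\xi$ be a standard Gaussian vector. Then $\mathbb E\max_{v\in V}\langle\xi,v\rangle$ is at most a universal constant times $\int_0^\infty\sqrt{\ln\mathcal N(V,t)}\,dt$.*

The main upper bound is as follows.

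**Theorem 2.** *There is a constant $C=C(p,\phi,\eta)$ such that, with*

$$\Lambda_j=\min\{(3/\eta)^{dk},\ (2j)^{C}\},$$

*Algorithm 1 has the following properties for every $f\in\mathcal F_\phi$.*

*(a) With probability at least $1-\delta$, $\operatorname{dist}(x^\star,S_J)\le 2\rho_J$.*

*(b) Whatever the feedback, $|S_j|\le\Lambda_j\,(7\cdot2^j/c)^m$ for all $j\ge1$.*

*(c) The number of queries is $O(W\log(W/\delta))$, where $W=\Lambda_J2^{mJ}$ and the implied constant depends only on $p,\phi,\eta$.*

With $\eta=c/16$ and $J=\lceil\log_2(2R/\epsilon)\rceil$, the list has size $O((R/\epsilon)^m)$ in each fixed dimension and $\tilde O((R/\epsilon)^m)$ uniformly in the dimension.

The proof uses three lemmas. The first says that a tree approaches every nearby point that is compatible with its polls.

**Lemma 1.** *Let $z\in\mathcal X$ be within $55\rho_j$ of the root of a stage-$j$ tree. Suppose that for some $s\ge0$, every node $y$ of that tree satisfies $\max_i\langle u_i(y),y-z\rangle\ge c\|y-z\|-s$. Then some node is within $r_j+s/c$ of $z$.*

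*Proof.* Suppose not, and let $\gamma=cr_j$. At every node $y$, some $u=u_i(y)$ has $\langle u,y-z\rangle>\gamma$. Since projection is nonexpansive, the corresponding child $y'$ satisfies

$$\|y'-z\|^2\le\|y-z\|^2-2\gamma\langle u,y-z\rangle+\gamma^2<\|y-z\|^2-\gamma^2 .$$

As $T\gamma^2\ge(55\rho_j)^2$, following such children for $T$ steps gives a negative squared distance. ∎

**Lemma 2.** *Let $j\ge1$. For all $x,z\in S_j$,*

$$\max_i\langle u_i(x),x-z\rangle\ge(c-\eta)\|x-z\|.\tag{4}$$

*Moreover, every $P\subseteq S_j$ can be partitioned into at most $B$ sets of diameter at most $\tfrac12\operatorname{diam}P$.*

*Proof.* Inequality (4) follows from (3), because $2r_j=\eta\rho_j<\eta\|x-z\|$ when $x\ne z$.

We next show that for $l\ge 1$ and $x\in S_l$, at most $B$ points of $S_l$ lie within $50\rho_l$ of $x$. Some root of stage $l$ is within $5\rho_l$ of $x$, and hence within $55\rho_l$ of all these points. By (3) and Lemma 1, each of them is within $r_l+2r_l/c<\rho_l/2$ of a node of that root's tree. Their pairwise distances exceed $\rho_l$, so these nodes are distinct.

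Now let $\Delta=\operatorname{diam}P>0$, and choose $l\ge1$ with $20\rho_l\le\Delta<40\rho_l$. If $l>j$, the preceding paragraph gives $|P|\le B$, and we use singletons.

If $l\le j$, the distance test in the pruning step assigns to each point of $P$ a point of $S_l$ within $5(\rho_{l+1}+\dots+\rho_j)\le5\rho_l$. The assigned points have pairwise distances below $50\rho_l$, so there are at most $B$ of them. Points of $P$ with the same assignment are within $10\rho_l\le\Delta/2$ of each other. ∎

The vectors in (4) depend on $x$. The next lemma replaces them by a single tuple on a large subset. A net achieves this at a cost exponential in $d$. A Gaussian tuple achieves it at a cost independent of $d$.

**Lemma 3.** *For $j\ge1$, there are $w_1,\dots,w_k\in\mathbb R^d$ and $S'\subseteq S_j$ with $|S'|\ge|S_j|/\Lambda_j$ such that*

$$|\langle w_i-u_i(x),x-z\rangle|\le\eta\|x-z\|\qquad\text{for all }x,z\in S'\text{ and all }i.\tag{5}$$

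*Proof.* We may assume that $|S_j|\ge2$. The unit ball has an $\eta$-net of size at most $(3/\eta)^d$. Round each $u_i(x)$ to this net, and partition $S_j$ according to the rounded tuple. Every class satisfies (5), and the largest has at least $(3/\eta)^{-dk}|S_j|$ points.

For the dimension-free bound, fix $x\in S_j$ and let

$$V_x=\Big\{\pm\frac{x-z}{\|x-z\|}:z\in S_j\setminus\{x\}\Big\}.$$

The other points of $S_j$ lie in the $j$ shells $\rho_l<\|x-z\|\le2\rho_l$, for $l=1,\dots,j$. Applying Lemma 2 repeatedly splits the points of the $l$-th shell into at most $B^b$ sets of diameter at most $2^{2-b}\rho_l$, for any integer $b\ge 0$. Normalization is $(1/\rho_l)$-Lipschitz on vectors of norm at least $\rho_l$. Hence $V_x$ is covered by $2jB^b$ sets of diameter at most $2^{2-b}$. Theorem 1 gives

$$\mathbb E\max_{v\in V_x}\langle\xi,v\rangle\le\omega:=C_0\sqrt{\ln(2jB)}$$

for a universal constant $C_0$.

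The set $K_x=\{\xi:\max_{v\in V_x}\langle\xi,v\rangle\le2\omega\}$ is symmetric. By Markov's inequality, its Gaussian measure is at least $1/2$. Put $\sigma=2\omega/\eta$. For $\|u\|\le1$, the standard Gaussian shift identity gives

$$\mathbb P(\xi-\sigma u\in K_x)=e^{-\sigma^2\|u\|^2/2}\,\mathbb E\big[\mathbf 1_{K_x}(\xi)\cosh(\sigma\langle u,\xi\rangle)\big]\ge\tfrac12e^{-\sigma^2/2}.$$

Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_k$, and set $w_i=\xi_i/\sigma$. Let $S'$ consist of those $x$ for which $\xi_i-\sigma u_i(x)\in K_x$ for every $i$. This set satisfies (5). Each $x\in S_j$ belongs to it with probability at least

$$2^{-k}(2jB)^{-2kC_0^2/\eta^2}\ge(2j)^{-C}$$

for a suitable $C=C(p,\phi,\eta)$. Some draw therefore has $|S'|\ge(2j)^{-C}|S_j|$. ∎

*Proof of Theorem 2.* (a) By Hoeffding's inequality, the $t$-th poll misses $g(y)$ with conditional probability at most $\delta/(2t^2)$. So with probability at least $1-\delta$, no poll misses it. On that event, (2) gives

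$$\max_i\langle u_i(y),y-x^\star\rangle\ge c\|y-x^\star\|\quad\text{at every node }y.\tag{6}$$

We prove $\operatorname{dist}(x^\star,S_j)\le2\rho_j$ by induction, the case $j=0$ being clear. By the induction hypothesis, some root of stage $j$ is within $4\rho_j$ of $x^\star$. Lemma 1 with $s=0$ gives a node $z$ with $\|z-x^\star\|\le r_j$. This node is within $5\rho_j$ of that root, and it satisfies (3) by (6). It is therefore kept. By maximality, $\operatorname{dist}(x^\star,S_j)\le r_j+\rho_j\le2\rho_j$.

(b) Take $S'$ and $w_1,\dots,w_k$ from Lemma 3. For $x,z\in S'$ and $v=x-z$, inequalities (4) and (5) give

$$\max_i\langle w_i,v\rangle\ge(c-2\eta)\|v\|,\qquad \max_i|\langle w_i,v\rangle|\le(1+\eta)\|v\|.\tag{7}$$

Since the same tuple serves both points, we can exchange $x$ and $z$ to obtain

$$\min_i\langle w_i,v\rangle\le-(c-2\eta)\|v\|.$$

The $k$ numbers $\langle w_i,v\rangle$ thus have range at least $2(c-2\eta)\|v\|$, and their $k-1$ differences from the last one already control $\|v\|$. Specifically, the linear map

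$$\Psi(x)=\big(\langle w_1-w_k,x\rangle,\dots,\langle w_m-w_k,x\rangle\big)\in\mathbb R^m$$

satisfies

$$\tfrac c2\|x-z\|\le\|\Psi(x)-\Psi(z)\|_\infty\le3\|x-z\|\qquad(x,z\in S').\tag{8}$$

The images of the points of $S'$ lie in a cube of side $3R$, and their pairwise $\ell_\infty$ distances exceed $c\rho_j/2$. Hence $|S'|\le\lceil6\cdot2^j/c\rceil^m\le(7\cdot2^j/c)^m$.

(c) Since $m\ge1$, part (b) bounds the number of polls by $B\sum_{j<J}|S_j|=O(W)$. Each poll uses $O(\log(W/\delta))$ queries. ∎

The same argument describes the sets that an adversary can hide.

**Corollary 1.** *Consider a family of costs in $\mathcal F_\phi$, each with its own adversary, such that at every $x\in\mathcal X$ the law of the feedback is the same for all members. Their minimizers form a union of at most $(48/c)^{dk}$ sets, each bi-Lipschitz equivalent to a subset of $\mathbb R^m$. In particular, the set of minimizers has finite $m$-dimensional Hausdorff measure.*

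*Proof.* The common law at $x$ has at most $k$ atoms of mass at least $1-p$. The true subgradient of every member is among them. Their normalizations therefore satisfy (4) on the set of minimizers. The net argument of Lemma 3, with $\eta=c/16$, partitions this set into the stated number of classes. Inequality (8) holds on each class. ∎

For smooth and strongly convex costs, the magnitudes of the gradients reduce the ambiguity to a bounded number of points. In this class, [1] requires $p<1/(1+\kappa)$, where $\kappa$ is the condition number.

**Corollary 2.** *Suppose that $f$ is $\mu$-strongly convex and $\beta$-smooth, with $\mu,\beta$ known and $\nabla f(x^\star)=0$. Let $\kappa=\beta/\mu$. For every $p\in[1/2,1)$, a list of $O(1)$ points, one of them within $2^{1-J}R$ of $x^\star$ with probability at least $1-\delta$, can be found with $O(J\log(J/\delta))$ queries. The constants depend only on $p$ and $\kappa$.*

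*Proof.* Condition (2) holds with $c=1/\kappa$, and $\mu\|y-x^\star\|\le\|g(y)\|\le\beta\|y-x^\star\|$. Take $\eta=c/16$. Add to the pruning step the requirement that, for every node $y$, some $h\in H(y)$ satisfies

$$\mu(\|y-z\|-r_j)\le\|h\|\le\beta(\|y-z\|+r_j).$$

A node within $r_j$ of $x^\star$ passes this test when the polls are correct. So Theorem 2(a) remains valid, as does Lemma 2. The distances from any $x\in S_j$ to the other points of $S_j$ now lie in the at most $k$ intervals $[2\|h\|/(3\beta),\,2\|h\|/\mu]$ with $h\in H(x)\setminus\{0\}$. The endpoints of each interval have ratio $3\kappa$.

Let $b=\lceil\log_2(8\kappa)\rceil$ and $P_0=S_j$. By Lemma 2, choose $P_{l+1}\subseteq P_l$ with

$$|P_{l+1}|\ge B^{-b}|P_l|,\qquad \operatorname{diam}P_{l+1}\le\frac{\operatorname{diam}P_l}{8\kappa}.$$

Suppose that $|P_k|\ge2$, and fix $x\in P_k$. For each $l=0,\dots,k$, some point of $P_l$ has distance from $x$ between $\frac12\operatorname{diam}P_l$ and $\operatorname{diam}P_l$. Successive distances differ by a factor of at least $4\kappa$, so they need $k+1$ intervals, a contradiction. Thus $|S_j|\le B^{bk}$ for every $j$, and there are $O(J)$ polls. ∎

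**Remark 1.** Theorem 2 does not need the trustworthy answers to repeat exactly. Suppose that their normalizations are only within $\zeta<c/2$ of $g(y)/\|g(y)\|$. In a poll, repeatedly choose a ball of radius $\zeta$, centered in the unit ball, that contains more than $n_t/(k+1)$ of the remaining normalized answers, and remove those answers. At most $k$ balls are chosen. If more than $n_t/(k+1)$ answers are trustworthy, one of the balls contains such an answer. Its center is then within $2\zeta$ of $g(y)/\|g(y)\|$. Using the centers as the $u_i(y)$ gives Theorem 2 with $c-2\zeta$ in place of $c$.

## IV. THRESHOLD PROBABILITIES

We now determine when the exponent in Theorem 2 is optimal. The lower bounds come from coverings of a sphere by $k$ caps.

**Proposition 1.** *Suppose that unit vectors $a_1,\dots,a_k\in\mathbb R^n$, not necessarily distinct, satisfy*

$$\max_i\langle a_i,v\rangle\ge c\|v\|\qquad\text{for all }v\in\mathbb R^n.\tag{9}$$

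*Then $N_d(\epsilon)\ge\frac23\big(\frac{R}{2\epsilon}\big)^n$ for all $d\ge n$. The bound holds even for costs that are convex, continuously differentiable, and 1-Lipschitz, and hence weakly pseudo-convex.*

*Proof.* Let $\mathcal X$ be a ball of diameter $R$ in $\mathbb R^n\subseteq\mathbb R^d$. For $z\in\mathcal X$, set $f_z(x)=\max_i\langle a_i,x-z\rangle$. Every subgradient $g$ at $x\in\mathcal X$ has $\|g\|\le1$ and

$$\langle g,x-z\rangle\ge f_z(x)\ge c\|x-z\|.$$

Thus $f_z\in\mathcal F_\phi$, with minimizer $z$.

Choose $g(x)=a_i$ for the first maximizing index $i$. When corrupting, the adversary sends $a_i$ with probability $(1/k-(1-p))/p$, and $a_l$ with probability $1/(kp)$ for each $l\ne i$. The feedback is then uniform over the $k$ indices, independently of $z$ and of the past. If $z$ is uniform on $\mathcal X$, a list of $N$ points succeeds with probability at most $N(2\epsilon/R)^n$. This proves the bound.

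For differentiable costs, let $A=\operatorname{conv}\{a_1,\dots,a_k\}$ and use

$$f_z^\tau(x)=\max_{g\in A}\big\{\langle g,x-z\rangle-\tfrac\tau2\|g\|^2\big\},\qquad\tau>0.$$

This function is convex and 1-Lipschitz. Its gradient is $g=\Pi_A(v)$, where $v=(x-z)/\tau$. Since $A$ contains a neighborhood of the origin in $\mathbb R^n$, the unique minimizer on $\mathcal X$ is $z$, and $g\neq0$ elsewhere on $\mathcal X$. The projection property and (9) give $\langle g,v-g\rangle\ge c\|v-g\|$. Therefore

$$\langle g,v\rangle\ge\|g\|^2+c\|v-g\|\ge c\|g\|\|v\|,$$

so $f_z^\tau\in\mathcal F_\phi$.

Let the adversary act as before whenever the true gradient is a vertex of $A$. Consider a reference run with uniform feedback, independent of $z$. It makes finitely many queries almost surely. For almost every $z$, each queried vector $x_t-z$ has a unique maximizing vertex, and that vertex equals $\nabla f_z^\tau(x_t)$ for all sufficiently small $\tau$. The actual and reference runs can thus be coupled to agree with probability tending to one as $\tau\to0$. The same bound follows. ∎

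**Theorem 3.** *Let $p\in[1/2,1)$, $m=\lfloor p/(1-p)\rfloor$, and $c=\cos\phi$.*

*(a) If $c\le1/m$, then $D(p,\phi)=m$. Moreover, for each fixed $d$,*

$$N_d(\epsilon)=\Theta\big((R/\epsilon)^{\min\{m,d\}}\big)\qquad(\epsilon\to0).$$

*(b) If $c>1/m$, then $D(p,\phi)<m$.*

*(c) There are universal constants $C_1,C_2>0$ such that, whenever $c\le1/2$,*

$$C_1\frac{\ln(1+mc^2)}{c^2}\le D(p,\phi)\le C_2\frac{\ln(1+mc^2)}{c^2}.$$

*(d) For fixed $c\le1/2$, $D(p,\phi)\sim\ln k/\ln(1/\sin\phi)$ as $p\to1$.*

*Proof.* (a) Let $n=\min\{m,d\}$. A regular simplex inscribed in the unit sphere of $\mathbb R^n$ has $n+1\le k$ vertices and inradius $1/n\ge c$. Its vertices satisfy (9), so Proposition 1 gives the lower bounds. The upper bounds follow from Theorem 2 or, when $d<m$, from an $\epsilon$-net of $\mathcal X$.

(b) Since $cm>1$, we can choose $\eta\le c/16$ and an integer $q\ge2$ such that

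$$(c-2\eta)(m-2k/q)>(1+\eta)(1+2k/q).\tag{10}$$

Run Algorithm 1 with this $\eta$, and take $S'$, $w_i$, and $\Psi$ as in the proof of Theorem 2. We claim that whenever an axis-parallel cube in $\mathbb R^m$ is partitioned into $q^m$ equal cells, some cell misses $\Psi(S')$.

Suppose instead that every cell of a cube of side $L$ is occupied. Let $y_0$ be the corner with the largest coordinates. For $l=1,\dots,m$, set $y_l=y_{l-1}-Le_l$, where $e_l$ is the $l$-th coordinate vector. Choose $x_l\in S'$ with $\|\Psi(x_l)-y_l\|_\infty\le L/q$ for $l=0,\dots,m$, and put $x_k=x_0$. The vectors $v_l=x_l-x_{l-1}$, for $l=1,\dots,k$, sum to zero.

Define $\alpha_l=\langle w_k,v_l\rangle$ for $l\le m$, and $\alpha_k=\langle w_k,v_k\rangle+L$. Then $\sum_l\alpha_l=L$, and the definition of $\Psi$ gives

$$\big|\langle w_i,v_l\rangle-\alpha_l+L\,\mathbf 1\{i=l\}\big|\le2L/q\qquad(1\le i,l\le k).$$

Combining this with (7) yields

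$$(c-2\eta)\|v_l\|\le\alpha_l+2L/q,$$

$$(1+\eta)\|v_l\|\ge-\langle w_l,v_l\rangle\ge L-\alpha_l-2L/q .$$

Summing over $l$, we obtain

$$\frac{L(m-2k/q)}{1+\eta}\le\sum_l\|v_l\|\le\frac{L(1+2k/q)}{c-2\eta}.$$

This contradicts (10) and proves the claim.

Now subdivide a cube of side $3R$ containing $\Psi(S')$ a total of $b=\lceil\log_q(6\cdot2^j/c)\rceil$ times. At most $(q^m-1)^b$ of the final cells are occupied. By (8), each contains the image of at most one point. Since $|S_j|\le(2j)^C|S'|$, we get

$$D(p,\phi)\le\log_q(q^m-1)<m.$$

(c) *Upper bound.* If $mc^2\le1$, then $D(p,\phi)\le m\le2c^{-2}\ln(1+mc^2)$. Assume that $mc^2>1$. Take $\eta=c/16$, $\theta=c/8$, $s=\lceil\theta^{-2}\rceil$, and $S'$ from Lemma 3.

Let $P\subseteq S'$ have diameter $\Delta>0$, and fix $x\in P$. For $y\in P$, approximate $v=(y-x)/\Delta$ as follows. Start with $v'=0$. While some $u\in\{\pm u_1(x),\dots,\pm u_k(x)\}$ has $\langle u,v-v'\rangle>\theta$, add $\theta u$ to $v'$. Each step reduces $\|v-v'\|^2$ by more than $\theta^2$, so there are at most $s$ steps. The final vector $v'$ therefore takes at most $M=\binom{2k+s}{s}$ values.

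If $y,z\in P$ yield the same $v'$, then $|\langle u_i(x),y-z\rangle|\le2\theta\Delta$ for every $i$. Applying (5) to the pairs $(x,y)$ and $(x,z)$, and using (7), gives

$$(c-2\eta)\|y-z\|\le\max_i\langle w_i,y-z\rangle\le(2\theta+2\eta)\Delta .$$

Hence $\|y-z\|\le3\Delta/7$. Every subset of $S'$ thus splits into at most $M$ sets of at most half its diameter. After $j$ rounds of splitting, all parts are singletons, so $|S'|\le M^j$. Consequently,

$$D(p,\phi)\le\log_2M\le s\log_2\big(e(1+2k/s)\big).$$

Since $s\le65/c^2$, $2k/s\le mc^2$, and $mc^2>1$, this is $O(c^{-2}\ln(1+mc^2))$.

*Lower bound.* Let $q=\lfloor1/(4c^2)\rfloor\ge1/(8c^2)$. If $k<3q$, take $n=\min\{q,\lfloor k/2\rfloor\}$. The vectors $\pm e_1,\dots,\pm e_n$ satisfy (9), and

$$n\ge k/3\ge\ln(1+mc^2)/(3c^2).$$

If $k\ge3q$, let $b=\lfloor\log_3(k/q)\rfloor$ and $n=qb$. Split $\mathbb R^n$ into $q$ orthogonal blocks of dimension $b$. In each block, take a 1-net of the unit sphere with at most $3^b$ points. This uses at most $k$ vectors. Every $v$ has a block component of norm at least $\|v\|/\sqrt q$, so some net vector has inner product at least $\|v\|/(2\sqrt q)\ge c\|v\|$ with $v$. Thus (9) holds. Also $k/q\ge\max\{3,4mc^2\}\ge1+mc^2$, which gives

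$$n\ge\log_3(1+mc^2)/(16c^2).$$

In both cases, Proposition 1 gives $D(p,\phi)\ge n$.

(d) Suppose that $t=\|y-x^\star\|\le\rho$. After an NSM step of length $c\rho$ along the true subgradient, the squared distance to $x^\star$ is at most

$$t^2-2c^2\rho t+c^2\rho^2\le\rho^2\max\{c^2,1-c^2\}=\rho^2\sin^2\phi .$$

Polling and following all $k$ directions at each step therefore gives $D(p,\phi)\le\ln k/\ln(1/\sin\phi)$.

Conversely, for fixed $\phi\in(0,\pi/2)$, the unit sphere of $\mathbb R^n$ can be covered by $(\sin\phi)^{-n(1+o(1))}$ caps of angular radius $\phi$ as $n\to\infty$ [13]. The centers of these caps satisfy (9). Proposition 1 gives the matching asymptotic lower bound. ∎

The two restrictions on the adversary act in different regimes. When $m\cos\phi\le1$, only the number of frequent answers matters: $k$ directions can surround a point in $k-1$ dimensions and no more. When $m\cos^2\phi$ is large, the angle is the binding restriction, because each direction is compatible with only a small cap of possible minimizers.

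## V. CONCLUSIONS

We studied what randomly corrupted subgradients reveal when at least half of them are false. Under the acute angle condition, a unique minimizer is determined up to a set of dimension at most $\lfloor p/(1-p)\rfloor$. A branching normalized subgradient method attains the corresponding list size up to logarithmic factors, with no dependence on the number of variables. We characterized exactly when this exponent is optimal, and found the order of the optimal exponent for all $\cos\phi\le1/2$.

The constants in the algorithm are large and have not been optimized. We have not determined the exact value of $D(p,\phi)$ for $\cos\phi>1/m$, whether the logarithmic factor in the dimension-free bound is necessary, or whether the results extend to costs with several minimizers.
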